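# Margin-Based Ranking at Complementary Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the margin bound for ranking of Rudin, Cortes, Mohri and Schapire. Let $m$ be the number of iid instances, $E$ the fraction of crucial pairs, and $\theta$ the margin. We replace the covering number by a dimension $d(\alpha)$, which is at most of the order of its logarithm and can be finite when it is infinite. To each scale $\alpha$ we attach the rate $\varepsilon_0(\alpha)=\min\{1,\sqrt{d(\alpha)/(mE)}\}$. For every $\gamma\in[0,\theta/2]$, we show that the expected generalization gap is at most a constant times
$$\varepsilon_0(\theta-\gamma)+\ln^4 m\,\sup_{\gamma\le\alpha\le\theta/2}\varepsilon_0(\alpha)\,\varepsilon_0(\theta-\alpha).$$
Thus the half-margin scale, which governs the usual analysis, enters only through a product of two rates.

For $1/m\le E\le 1/16$ and every prescribed dimension profile with values at least 4, the bound with $\gamma=0$ is optimal up to the factor $\ln^4m$. For an individual hypothesis space, $E\le1/4$ and large $m$, the worst-case gap has order exactly $\sqrt{d(\theta)/(mE)}$, provided $d$ is finite at all positive scales, continuous at $\theta>0$, and larger than an absolute constant there.

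## 1 Introduction

An editor wants a program that will sort incoming manuscripts, so that she can read the promising ones first. She supplies some manuscripts that she has already read, and for certain pairs she says which one she prefers. These are the "crucial pairs". Other pairs, such as a cookbook and a novel, she leaves uncompared. The program finds a scoring function that puts most crucial pairs in the right order with a margin $\theta$ to spare. How well will it order the manuscripts that arrive next year?

Ranking from such feedback was studied by Freund et al. [8], and generalization in the bipartite case by Agarwal et al. [1] and Agarwal and Roth [2]. For general preferences, Rudin, Cortes, Mohri and Schapire [12] gave a margin bound. By their Theorem 1, the misranking probability exceeds the empirical margin error by at most $\epsilon$, with confidence $1-\delta$, once the sample size is of order
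$$\frac{\ln\mathcal N(\mathcal F,c\,\epsilon\theta)+\ln(1/\delta)}{\epsilon^2E^2}.$$
Here $\mathcal N$ is the $L_\infty$ covering number of the hypothesis space $\mathcal F$, and $E$ is the fraction of pairs that are crucial.

Rudin and Schapire [13] developed the covering approach further. Clémençon, Lugosi and Vayatis [6] brought in the theory of $U$-processes, and margin bounds based on Rademacher averages are now standard [11]. For averages over single instances, Alon, Hanneke, Moran and Waknine [5] recently obtained uniform convergence with the optimal rate and the optimal fat-shattering scale together.

Which scale is the right one for ranking? A difference of two scores is known to within $\theta$ when each score is known to within $\theta/2$. The natural argument therefore divides the margin equally between the two instances, and pays for the complexity of $\mathcal F$ at scale $\theta/2$. We will see that this is the best one can do with the dimension at a single scale. It can nevertheless be far from the truth.

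Informally, overfitting carries a pair across the margin only if it moves the two scores by more than $\theta$ in total. If one instance moves by $\alpha$, the other must move by more than $\theta-\alpha$. When both events are rare, one may hope that their frequencies multiply. Our main theorem justifies this up to logarithmic factors, although both scores come from the same data-dependent function and the preferences are arbitrary.

Section 3 states the bound and compares it with earlier ones, Section 4 gives lower bounds, and Appendix A contains the proof of the bound. Our contributions are: 1) a margin bound in which rates at complementary scales multiply, 2) a construction showing that this product is necessary, and 3) the exact large-sample order of the gap for each hypothesis space that satisfies the conditions of Corollary 1.

## 2 Notation

The training set $S=(x_1,\dots,x_m)$, $m\ge3$, is drawn iid from a distribution $\mathcal D$ on $\mathcal X$. The truth function $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ satisfies $\pi(x,y)\pi(y,x)=0$, and $(x,y)$ is *crucial* if $\pi(x,y)=1$. Transitivity is not assumed. We call $(\mathcal D,\pi)$ a *problem*, and put
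$$E:=\mathbb E_{x,y\sim\mathcal D}\,\pi(x,y)>0,\qquad n:=mE .$$

The hypothesis space $\mathcal F$ is a nonempty class of real functions on $\mathcal X$, not necessarily bounded. We make the customary measurability assumptions. The misranking probability and the empirical margin error are
$$R(f):=\mathbb P\{f(x)\le f(y)\mid\pi(x,y)=1\},\qquad \hat R_\theta(f):=\frac{e_\theta(f,S)}{Z}.$$
Here $Z$ is the number of crucial pairs in $S$, and $e_\theta(f,S)$ is the number of crucial pairs $(x_i,x_k)$ with $f(x_i)-f(x_k)\le\theta$. We set $\hat R_\theta(f)=0$ if $Z=0$. A margin bound is an upper bound on
$$\mathrm{gap}_\theta:=\sup_{f\in\mathcal F}\big(R(f)-\hat R_\theta(f)\big).$$

For $\alpha\ge0$, a finite set $Y\subseteq\mathcal X$ is *$\alpha$-split* if for every $A\subseteq Y$ there is an $f\in\mathcal F$ with
$$f(y)-f(x)>\alpha\qquad\text{for all }x\in A,\ y\in Y\setminus A .$$
Let $d(\alpha)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of such sets. This is a variant of the $V_\gamma$-dimension of Alon et al. [3] in which the threshold may depend on $f$. At $\alpha=0$ it is the VC dimension of the level sets, which was used for bipartite ranking in [7]. The *profile* $\alpha\mapsto d(\alpha)$ is nonincreasing, and it is the same for $\mathcal F$ and $-\mathcal F$. It is right-continuous because the inequalities above are strict.

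The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 3 A Two-Scale Margin Bound for Ranking

For a confidence parameter $\delta\in(0,1)$, define the rate at scale $\alpha$ by
$$\varepsilon(\alpha):=\min\left\{1,\sqrt{\frac{d(\alpha)+\ln(2/\delta)}{mE}}\right\}.$$
The following is our main result. It is proved in Appendix A.

**Theorem 1.** *Fix a hypothesis space, a problem, $\theta\ge0$ and $\gamma\in[0,\theta/2]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\hat R_\theta(f)+C\,\varepsilon(\theta-\gamma)+C\ln^4m\sup_{\gamma\le\alpha\le\theta/2}\varepsilon(\alpha)\,\varepsilon(\theta-\alpha).\tag{1}$$
*Also, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\hat R_\theta(f)+C\,\varepsilon(\theta/2).\tag{2}$$

Put $\varepsilon_0(\alpha):=\min\{1,\sqrt{d(\alpha)/n}\}$. Since $\varepsilon\le\varepsilon_0\sqrt{1+\ln(2/\delta)}$, integration over $\delta$ gives the same two bounds on $\mathbb E\,\mathrm{gap}_\theta$, with $\varepsilon_0$ in place of $\varepsilon$.

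The single-scale bound (2) is the easier statement. Up to constants, it already contains the bound of [12]. Indeed, if $\|f-h\|_\infty\le\alpha/2$ and $f(y)-f(x)>\alpha$, then $h(y)>h(x)$. Each center of a cover therefore accounts for at most $|Y|+1$ subsets of an $\alpha$-split set $Y$. This gives $2^{|Y|}\le(|Y|+1)\,\mathcal N(\mathcal F,\alpha/2)$, and so
$$d(\alpha)\lesssim1+\ln\mathcal N(\mathcal F,\alpha/2).$$
The required sample size thus scales with $1/E$ instead of $1/E^2$, and the covering radius no longer shrinks with $\epsilon$. There is no converse inequality. The single-peaked functions on the line have infinite covering numbers, yet $d(0)=2$, because the middle one of three points can never be strictly lowest.

Rademacher averages also control $d$. Suppose they are at most $\kappa/\sqrt k$ on every set of $k$ points. Arrange $2k$ points of an $\alpha$-split set in couples, and let a random sign decide which member of each couple lies in $A$. This gives $k\alpha\le2\kappa\sqrt k$, so $d(\alpha)\le1+8\kappa^2/\alpha^2$. For the convex combinations used by RankBoost, $\kappa^2$ is at most of the order of the VC dimension of the weak rankers.

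The main content of the theorem is (1). By monotonicity of $d$, it implies
$$\mathbb E\,\mathrm{gap}_\theta\lesssim\sqrt{\frac{d(\theta-\gamma)}{mE}}+\frac{d(\gamma)\ln^4m}{mE}.\tag{3}$$
For example, suppose that $d(\theta)=O(1)$ and $d(\alpha)=D$ for $\alpha<\theta$. Then (2) gives $\sqrt{D/n}$, while (3) gives $n^{-1/2}+(D/n)\ln^4m$. Up to logarithms, the contribution of $D$ has been squared.

As a second example, take the 1-Lipschitz functions on $[0,1]^\nu$ with the maximum norm. A set is $\alpha$-split exactly when its points are more than $\alpha$ apart, so $d(\alpha)=\lceil1/\alpha\rceil^\nu$. For small $\theta$ and large $m$, (3) improves on (2) by a factor of about $2^{\nu/2}$.

Theorem 1 concerns the additive gap, and does not address the faster rates that are possible when $\hat R_\theta(f)$ is close to zero. We do not know whether the factor $\ln^4m$ in the product term can be removed.

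## 4 Lower Bounds

We test Theorem 1 in two ways. In Section 4.1 only the profile is prescribed, and in Section 4.2 the hypothesis space itself is given.

### 4.1 The Product Is Necessary

Let $\bar d:[0,\infty)\to\{4,5,\dots,\infty\}$ be nonincreasing and right-continuous. Put $\bar\varepsilon(\alpha):=\min\{1,\sqrt{\bar d(\alpha)/n}\}$ and
$$\Psi:=\max\Big\{\bar\varepsilon(\theta),\ \sup_{0\le\alpha\le\theta/2}\bar\varepsilon(\alpha)\,\bar\varepsilon(\theta-\alpha)\Big\}.$$

**Theorem 2.** *Let $\theta\ge0$ and $1/m\le E\le1/16$. The supremum of $\mathbb E\,\mathrm{gap}_\theta$, over all hypothesis spaces with $d\le\bar d$ and all problems with crucial fraction $E$, lies between $c\,\Psi$ and $C\,\Psi\ln^4m$.*

We need a standard estimate on sampling noise.

**Lemma 1.** *Arrange $2b$ elements in $b$ couples and make $r\ge1$ independent uniform draws. In each couple select the element drawn less often, breaking ties arbitrarily. The expected fraction of draws that fall on selected elements is at most*
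$$\frac12-\frac1{2\sqrt{1+3r/b}}.$$

*Proof.* Let $W$ be the difference of the two counts in one couple, and let $\mu=r/b$. Then $\mathbb EW^2=\mu$ and $\mathbb EW^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|W|\ge\mu/\sqrt{1+3\mu}$. The expected fraction equals $\frac12-\frac b{2r}\mathbb E|W|$. ∎

*Proof (of Theorem 2).* The upper bound is (1) with $\gamma=0$.

For the lower bound, fix $\alpha\in[0,\theta/2]$ and put $\tilde d:=\min\{\lfloor\bar d/4\rfloor,\lceil n\rceil\}$. By right-continuity, there is a $\beta>\theta-\alpha$ with $\tilde d(\beta)=\tilde d(\theta-\alpha)$. Set $b:=\tilde d(\beta)$. Set $a:=\tilde d(\alpha)$ if $\alpha>0$, and $a:=\lceil n\rceil$ if $\alpha=0$. Then $a\ge b\ge1$. It suffices to construct an example with
$$\mathbb E\,\mathrm{gap}_\theta\ge\frac cn\sqrt{\min\{a,n\}\min\{b,n\}}.\tag{4}$$
The case $\alpha=0$ then supplies the term $\bar\varepsilon(\theta)$ of $\Psi$.

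*The problem.* Let $k:=\min\{a,n\}/4$ and $G:=\lfloor m/(4k)\rfloor$. For $1\le i\le G$, group $i$ consists of a set $P_i$ of $b$ couples and a copy $N_i$ of $[0,1]$. Each of these sets carries mass $k/m$, spread uniformly. The crucial pairs are those in the sets $P_i\times N_i$. These groups have total mass at most $1/2$, and they contribute
$$E_1:=Gk^2/m^2\in\big[k/(8m),\,k/(4m)\big]$$
to the crucial fraction. In particular $E_1\le E$.

To reach $E$ exactly, add a group 0 in which $P_0$ is one couple of equally likely points with total mass $4(E-E_1)$, and $N_0$ is one point of mass $1/4$. Put the remaining mass on a point that belongs to no crucial pair.

*The hypothesis space.* Every $f\in\mathcal F$ equals $-4\beta$ at that last point. On group $i$ it equals $4\beta i$ plus one of the following patterns, chosen separately for each group.

- The *neutral* pattern is $\alpha+\beta$ on the second element of each couple, and 0 elsewhere.
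- An *adapted* pattern, allowed for $i\ge1$, is $\beta$ on one element of each couple, $-\alpha$ on at most $a$ points of $N_i$, and 0 elsewhere.

Every $f\in\mathcal F$ has $R(f)=1/2$.

Any two points of a $t$-split set can be placed in either order, more than $t$ apart. Such a set therefore lies in one group. It has at most one point of $N_i$ if $t\ge\alpha$, and at most $a+1$ otherwise. It has at most one point of $P_i$ if $t\ge\beta$, and at most $2b$ otherwise. Hence $d(t)\le4\tilde d(t)\le\bar d(t)$ for all $t$.

*The gap.* Let $r_i$ and $q_i$ count the training instances in $P_i$ and $N_i$, so that $Z=\sum_ir_iq_i$. If $i\ge1$ and $q_i\le a$, use the adapted pattern that is $-\alpha$ on the observed points of $N_i$ and 0 on the less frequent element of each couple. Otherwise use the neutral pattern.

Since $\alpha+\beta>\theta$, a training pair has margin at most $\theta$ only if its first member has pattern value 0. Conditioning on all the counts $r_i,q_i$ and applying Lemma 1, we get
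$$\mathbb E\,\mathrm{gap}_\theta\ge\mathbb E\sum_{i\ge1:\,r_iq_i>0}\frac{r_iq_i}{Z}\,\frac{\mathbf 1[q_i\le a]}{2\sqrt{1+3r_i/b}}
=m(m-1)E_1\,\mathbb E\left[\frac{\mathbf 1[q_1\le a]}{2Z\sqrt{1+3r_1/b}}\ \middle|\ x_1\in P_1,\ x_2\in N_1\right].$$
Under this conditioning, $r_1-1$ and $q_1-1$ have mean at most $k\le a/4$, and $Z$ has mean at most $1+2k+mn\le2mn$. By three applications of Markov's inequality, with probability at least $1/4$ we have
$$q_1\le a,\qquad r_1\le1+4k\le8k,\qquad Z\le8mn.$$
Thus $\mathbb E\,\mathrm{gap}_\theta\ge c\,(k/n)\min\{1,\sqrt{b/k}\}$, which gives (4). ∎

Two consequences deserve mention. First, take $\bar d=\infty$ below some $\rho>\theta/2$, and $\bar d=4$ from $\rho$ on. Then $\Psi=1$, so the scale in (2) cannot be increased.

Second, take $\alpha=\theta/2<\beta<\theta$ and $a=b$ in the construction. The differences $f(x)-f(y)$ then shatter $b$ crucial pairs with a gap larger than $\theta$. A square-root bound in terms of the fat-shattering dimension of these differences has order at least $\sqrt{b/m}$. For constant $E$, (3) gives $m^{-1/2}+(b/m)\ln^4m$. So (1) also goes beyond what is obtained by applying the optimal bound of [5] to pairs.

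### 4.2 The Leading Term for a Given Hypothesis Space

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. If $d(\theta)\ge d_0$ and $0<E\le1/4$, then for every $m$ some problem with crucial fraction $E$ has $\mathbb E\,\mathrm{gap}_\theta\ge c\,\varepsilon_0(\theta)$.*

*Proof.* Take a $\theta$-split set $Y\cup\{w\}$ with $w\notin Y$ and $|Y|=\ell$. Here $\ell=d(\theta)-1$ if $d(\theta)$ is finite, and $\ell\ge\max\{n,d_0\}$ otherwise. For each nonempty $A\subseteq Y$, choose a function that splits $A$ from its complement, and a point $z_A\in A$ at which this function is largest on $A$.

Some point $z$ equals $z_A$ for at least $(2^\ell-1)/\ell$ sets $A$. If $d_0$ is large, Sauer's lemma [14] shows that these sets shatter a set $P$ of even size $2b\ge\ell/4$. They all contain $z$, so $z\notin P$. Hence for every $A'\subseteq P$, some $f\in\mathcal F$ satisfies $f\le f(z)$ on $A'$ and $f>f(z)+\theta$ on $P\setminus A'$.

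Give mass $1/2$ to $z$, spread mass $2E$ uniformly over $P$, and put the rest on $w$. Let the crucial pairs be $P\times\{z\}$. Arrange $P$ in couples, and let $A'$ consist of the less frequently drawn element of each. The corresponding $f$ has $R(f)=1/2$.

Let $r$ be the number of training instances in $P$. When $Z=0$ we have $R(f)-\hat R_\theta(f)=1/2$, and otherwise Lemma 1 applies. By Jensen's inequality,
$$\mathbb E\,\mathrm{gap}_\theta\ge\mathbb E\,\frac1{2\sqrt{1+3r/b}}\ge\frac1{2\sqrt{1+6n/b}}\ge c\,\varepsilon_0(\theta).\qquad∎$$

**Corollary 1.** *Fix $\theta>0$ and $0<E\le1/4$. Suppose that $d$ is finite at every positive scale and continuous at $\theta$, and that $d(\theta)\ge d_0$. Then for all sufficiently large $m$,*
$$c\sqrt{\frac{d(\theta)}{mE}}\le\sup\mathbb E\,\mathrm{gap}_\theta\le C\sqrt{\frac{d(\theta)}{mE}},$$
*where the supremum is over all problems with crucial fraction $E$.*

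*Proof.* Choose $\gamma\in(0,\theta/2]$ with $d(\theta-\gamma)=d(\theta)$. The second term of (3) is eventually smaller than the first. The lower bound is Theorem 3. ∎

The continuity condition excludes only countably many margins.

## A Proof of Theorem 1

Several ingredients come from earlier work. The ghost sample and chaining are classical, and we use Hoeffding's treatment of $U$-statistics [9]. The view of margins as partial concepts follows [4, 5]. Lemma 3 is quoted from [5], and Lemma 5 is a localized form of the chaining at optimal scale developed there. Absorbing fluctuations into a negative term is familiar from offset complexities [10]. The new step is (11), where a single negative term controls every division of the margin at once.

Write $\lambda:=\ln m$, $p:=\ln(7/\delta)$, and
$$Q(\alpha):=\min\{n,\,d(\alpha)+p\},\qquad\Phi:=\sup_{\gamma\le\alpha\le\theta/2}\sqrt{Q(\alpha)\,Q(\theta-\alpha)}.$$
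Then $Q(\alpha)/n$ and $\varepsilon(\alpha)^2$ agree up to constants, and $\Phi\ge Q(\theta/2)$. Both claims are trivial if $d(\theta/2)+p>n$, so we assume
$$d(\theta/2)+p\le n.$$
Let $S'$ be an independent copy of $S$, and put $\Gamma(f):=e_0(f,S')-e_\theta(f,S)$.

**Lemma 2.** *Let $x\ge0$, and suppose that $\sup_f\Gamma(f)\le x$ with probability at least $1-3e^{-p}$. Then with probability at least $1-\delta$,*
$$\mathrm{gap}_\theta\lesssim\frac{x}{mn}+\sqrt{\frac pn}.$$

*Proof.* Let $M:=m(m-1)E$, which has order $mn$. We have
$$R(f)-\hat R_\theta(f)=\frac{MR(f)-e_\theta(f,S)}{M}+\hat R_\theta(f)\,\frac{Z-M}{M}.$$
A $U$-statistic of order two with a $\{0,1\}$-valued kernel is an average of means of $\lfloor m/2\rfloor$ iid Bernoulli variables. By convexity, it inherits their variance bound and their Bernstein bound [9]. Since $p\le n$, the last term above is at most $C\sqrt{p/n}$ for all $f$, except with probability $e^{-p}$.

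For each fixed $f$, Chebyshev's inequality gives $e_0(f,S')\ge M(R(f)-C/\sqrt n)$ with probability at least $1/2$. Conditioning on $S$, we obtain
$$\mathbb P\{\exists f:\ MR(f)-e_\theta(f,S)>x+CM/\sqrt n\}\le2\,\mathbb P\{\exists f:\ \Gamma(f)>x\}\le6e^{-p}.$$
The total failure probability is at most $7e^{-p}=\delta$. ∎

We generate $(S,S')$ by drawing $m$ couples of instances, and letting a fair coin decide which member of each couple goes to $S'$. Let $V$ index the $2m$ instances. Set $\sigma_u=+1$ if $u$ goes to $S'$, and $\sigma_u=-1$ otherwise.

The crucial pairs form a set $\mathcal C$ of directed edges on $V$. By the same Bernstein bound, except with probability $e^{-p}$,
$$|\mathcal C|\lesssim mn.\tag{5}$$
From now on we fix instances satisfying (5), so that only the signs are random. We write $U_v:=\{u:(u,v)\in\mathcal C\}$ for the in-neighborhood of $v$.

For $W\subseteq V$ let $\sigma(W):=\sum_{u\in W}\sigma_u$. Call $W$ *$K$-balanced* if $\sigma(W)^2\le K|W|$. Since $\sigma(W)$ is a sum of at most $|W|$ independent signs, a fixed set fails to be $K$-balanced with probability at most $2e^{-K/2}$. A $K$-balanced set has $|\sigma(W)|\le(|W|+K)/2$. Therefore, for either sign $\tau$,
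$$|W|\le4\,\#\{u\in W:\sigma_u=\tau\}+K.\tag{6}$$

**Lemma 3** ([5, Theorem 2.4]). *Consider a class of partial binary functions on a finite set $U$, with VC dimension at most $d$. For $0<\eta\le1/2$, there is a family of at most $\exp(Cd\ln^2(1/\eta))$ total binary functions such that each partial function disagrees with some member of the family at no more than $\eta|U|$ of the points where it is defined.*

Given $U\subseteq V$ and a triple $(f,t,\beta)$, call $u\in U$ a *violation* for $A\subseteq U$ if
$$u\notin A\text{ and }f(u)\le t,\qquad\text{or}\qquad u\in A\text{ and }f(u)>t+\beta.$$
For fixed $\beta$, the partial functions equal to 1 on $\{f\le t\}$ and to 0 on $\{f>t+\beta\}$ have VC dimension at most $d(\beta)$. So for each $i\ge1$, Lemma 3 gives a family $\mathcal A_i$ of subsets of $U$ with $\ln|\mathcal A_i|\lesssim d(\beta)\,i^2$. For every $f$ and $t$, this family contains a set with at most $2^{-i}|U|$ violations.

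Sets chosen for different thresholds need not be nested. The next lemma repairs this.

**Lemma 4.** *If $d(\rho)<\infty$, there is a family $\mathcal L_\rho$ of subsets of $V$, closed under complements and independent of the signs, with $\ln|\mathcal L_\rho|\lesssim\lambda^3d(\rho)$ and the following property. For every $f\in\mathcal F$ there is a function $g_\rho:V\to\mathbb R$ with $f\le g_\rho\le f+\rho$, all of whose sets $\{g_\rho\le t\}$ and $\{g_\rho<t\}$ belong to $\mathcal L_\rho$.*

*Proof.* Take $U=V$, $\beta=\rho$ and the least $i$ with $2^i>2m$ above. This gives a family $\mathcal A$ with $\ln|\mathcal A|\lesssim\lambda^2d(\rho)$ that always contains a set without violations.

Let $t_1<\dots<t_k$ be the values of $f$ on $V$. For $0<l<k$, choose $A_l\in\mathcal A$ without violations for $(f,t_l,\rho)$. Put $A_0=\emptyset$ and $A_k=V$.

For each $u$, run a binary search on $\{0,\dots,k\}$. It maintains indices $l<h$ with $u\in A_h\setminus A_l$, and it queries membership in $A_{\lfloor(l+h)/2\rfloor}$. It ends at an index $h(u)$ with $u\in A_{h(u)}\setminus A_{h(u)-1}$, so that
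$$t_{h(u)}\le f(u)\le t_{h(u)}+\rho.$$
Define $g_\rho(u):=t_{h(u)}+\rho$.

Every nonempty sublevel set of $g_\rho$, strict or not, has the form $\{u:h(u)\le h\}$. It consists of the points whose search either follows the path to leaf $h$ or leaves that path to the left. It is therefore determined by the at most $\lceil\log_22m\rceil$ members of $\mathcal A$ queried on that path, together with the turns of the path. Let $\mathcal L_\rho$ consist of all sets with such a description, the empty set, and their complements. ∎

For $B\subseteq U$ and a triple $(f,t,\beta)$, define the *surplus*
$$s(B):=\#\{u\in B:\sigma_u=1,\ f(u)>t\}+\#\{u\in U\setminus B:\sigma_u=-1,\ f(u)\le t+\beta\}.$$
Suppose that $A\subseteq U$ has $k$ violations, and that $B\setminus A$ and $A\setminus B$ are $K$-balanced. Each point of $B\setminus A$ with sign $+1$ is a violation or is counted in $s(B)$. The same holds for each point of $A\setminus B$ with sign $-1$. By (6),
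$$|A\triangle B|\le4\big(s(B)+k\big)+2K.\tag{7}$$

**Lemma 5.** *Before drawing the signs, fix $U\subseteq V$, a scale $\beta$ with $d(\beta)<\infty$, and a nonempty family $\mathcal B$ of subsets of $U$. There is a random variable $\xi\ge0$ with $\mathbb Ee^{\xi/4}\le5$ such that, with $D:=d(\beta)+\xi$, the following hold for all $f$ and $t$.*

*(a)* $\ \#\{u\in U:\sigma_u=1,\ f(u)\le t\}-\#\{u\in U:\sigma_u=-1,\ f(u)\le t+\beta\}\lesssim\sqrt{D|U|}$.

*(b) Every $B\in\mathcal B$ satisfies $|\sigma(B)|\lesssim\sqrt{D|U|}+\sqrt{Ks(B)}+K$, where $K=\lambda^4D+\ln|\mathcal B|$.*

*Proof.* Use the families $\mathcal A_i$ above, together with $\mathcal A_0:=\{\emptyset\}$. Let $\mathcal T_i$ be the family of set differences between members of $\mathcal A_0\cup\dots\cup\mathcal A_i$. Let $\mathcal T_i'$ be the family of set differences, in either order, between one such member and a member of $\mathcal B$.

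Let $\xi$ be the least nonnegative number such that, for every $i\ge1$ and $\mathcal T\in\{\mathcal T_i,\mathcal T_i'\}$, all members of $\mathcal T$ are $(2\ln|\mathcal T|+2i+\xi)$-balanced. A union bound gives $\mathbb P\{\xi>x\}\le4e^{-x/2}$, and hence $\mathbb Ee^{\xi/4}\le5$. The members of $\mathcal T_i$ are $CDi^2$-balanced, and those of $\mathcal T_i'$ are $C(Di^2+\ln|\mathcal B|)$-balanced.

Fix $f$ and $t$, and choose $A_i\in\mathcal A_i$ with at most $2^{-i}|U|$ violations. Let $I\ge1$. We treat two cases together:

- $B=A_I$ and $K'=I^4D$;
- $B\in\mathcal B$ and $K'=I^4D+\ln|\mathcal B|$.

Write $s=s(B)$. By (7),
$$|A_i\triangle B|\lesssim s+K'+2^{-i}|U|\qquad(0\le i\le I),$$
and for $i\ge1$ the same bound follows for $|A_i\triangle A_{i-1}|$. Telescoping along $A_0,\dots,A_I,B$ gives
$$\begin{aligned}|\sigma(B)|&\lesssim\sum_{i=1}^Ii\sqrt{D\big(s+K'+2^{-i}|U|\big)}+\sqrt{K'\big(s+K'+2^{-I}|U|\big)}\\&\lesssim\sqrt{D|U|}+\sqrt{K's}+K'+2^{-I}|U|.\end{aligned}$$
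The second case, with $I=\lceil\log_22m\rceil$, proves (b).

Part (a) is trivial if $|U|\le D$. Otherwise use the first case with $I=\lceil\log_2(|U|/D)\rceil$. By the definitions of surplus and violation, the left side of (a) is at most $\sigma(A_I)-s+2^{-I}|U|$. Since $C\sqrt{K's}-s\lesssim K'$, this is at most a constant times $\sqrt{D|U|}+I^4D$. Finally, $I^4\lesssim\sqrt{|U|/D}$. ∎

We apply Lemma 5, with a common scale $\beta\ge\theta/2$, to the $2m$ in-neighborhoods for the class $\mathcal F$ and to the $2m$ out-neighborhoods for the class $-\mathcal F$. By convexity, the average $\bar\xi$ of the resulting $4m$ variables satisfies $\mathbb Ee^{\bar\xi/4}\le5$. Thus $\bar\xi\lesssim p$, except with probability $e^{-p}$. In that case, (5) and the Cauchy–Schwarz inequality give
$$\sum_vD_v\lesssim mQ(\beta),\qquad\sum_v\sqrt{D_v|U_v|}\lesssim m\sqrt{nQ(\beta)},\tag{8}$$
where $D_v$ is the value of $D$ for $U_v$. The same bounds hold for the out-neighborhoods.

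*Proof (of Theorem 1, inequality (2)).* Take $\beta=\theta/2$ and $\mathcal B=\{\emptyset\}$. Let $e^*$ count the edges $(u,v)$ with $\sigma_u=-1$, $\sigma_v=1$ and $f(u)-f(v)\le\theta/2$. Then
$$\Gamma(f)=\big(e_0(f,S')-e^*\big)+\big(e^*-e_\theta(f,S)\big).$$
The first bracket is the sum, over all $v$ with $\sigma_v=1$, of the left side of Lemma 5(a) for $U_v$ and $t=f(v)$. The second is the sum, over all $u$ with $\sigma_u=-1$, of the same quantity for $-f$, the out-neighborhood of $u$, and $t=\theta/2-f(u)$. By (8), $\Gamma(f)\lesssim m\sqrt{nQ(\theta/2)}$ for all $f$. Lemma 2 now gives (2). ∎

*Proof (of Theorem 1, inequality (1)).*

**Step 1: choosing the scales.** Put $\beta_0:=\theta/2$. As long as $\beta_j<\theta-\gamma$, let $\beta_{j+1}$ be the least $\beta\le\theta-\gamma$ with $d(\beta)\le d(\beta_j)/2$. If there is no such $\beta$, let $\beta_{j+1}:=\theta-\gamma$. Right-continuity ensures that the least one is attained.

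The process stops at $\beta_J=\theta-\gamma$. For $j<J$ we have $d(\beta_j)\le2^{-j}d(\theta/2)$, so $J\lesssim\lambda$. Put $\alpha_j:=\theta-\beta_j$.

For $\beta_j<\beta<\beta_{j+1}$ we have $Q(\beta_j)\le2Q(\beta)$, and hence $Q(\beta_j)Q(\theta-\beta)\le2\Phi^2$. Letting $\beta\uparrow\beta_{j+1}$ and using right-continuity at $\alpha_{j+1}$, we obtain
$$Q(\beta_j)\,Q(\alpha_{j+1})\le2\Phi^2\qquad(j<J).\tag{9}$$

**Step 2: the good event.** Let $K(\rho):=C(\lambda^3d(\rho)+p)$, with $C$ sufficiently large. Consider scales $\rho\le\rho'$ among the $\alpha_j$ and $\beta_j$, with $d(\rho)<\infty$. By a union bound, except with probability $e^{-p}$, the following holds for all such pairs and all in- or out-neighborhoods $U$:
$$U\cap L\cap L'\ \text{ is }K(\rho)\text{-balanced for all }L\in\mathcal L_\rho,\ L'\in\mathcal L_{\rho'}.$$
We also require (8) for $\beta=\beta_J$, with the families $\mathcal B=\{U\cap L:L\in\mathcal L_{\beta_J}\}$. Together with (5), these requirements fail with probability at most $3e^{-p}$. The rest of the proof is deterministic.

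**Step 3: a negative term.** Fix $f$ and its roundings $g_\rho$ from Lemma 4. If $d(\rho)=\infty$, put $g_\rho:=f$. Write $g:=g_{\theta/2}$, and call an edge $(u,v)$ *marked* if $g(u)\le g(v)+\theta/2$.

Every edge with $f(u)\le f(v)$ is marked, and every marked edge has $f(u)\le f(v)+\theta$. Consequently,
$$\Gamma(f)=\frac12\sum_{(u,v)\text{ marked}}(\sigma_u+\sigma_v)-\Lambda,\tag{10}$$
where $\Lambda$ counts the edges of the following two kinds:

- marked edges with $\sigma_u=\sigma_v=1$ and $f(u)>f(v)$;
- unmarked edges with $\sigma_u=\sigma_v=-1$ and $f(u)\le f(v)+\theta$.

**Step 4: $\Lambda$ controls every division of the margin.** For $v\in V$ and $0\le j\le J$, define
$$t_{v,j}:=g_{\alpha_j}(v),\qquad A_{v,j}:=\{u\in U_v:\ g_{\beta_j}(u)\le t_{v,j}+\beta_j\}.$$
The set $A_{v,j}$ has no violations for $(f,t_{v,j},\beta_j)$. Also, $A_{v,0}$ is the set of those $u$ for which $(u,v)$ is a marked edge. Let $s_{v,j}$ be the surplus of $A_{v,0}\subseteq U_v$ for the triple $(f,t_{v,j},\beta_j)$. We claim that
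$$\sum_vs_{v,j}\lesssim H_j:=\Lambda+m\lambda^3Q(\alpha_j).\tag{11}$$

If $Q(\alpha_j)=n$, the claim follows from (5), because the sum is at most $|\mathcal C|$. Otherwise we count from the other endpoint. For fixed $u$, let $W_u$ be the set of those $v$ for which $u$ is counted in $s_{v,j}$. It consists of the out-neighbors $v$ of $u$ that satisfy
$$\begin{cases}g(v)\ge g(u)-\theta/2\ \text{ and }\ g_{\alpha_j}(v)<f(u),&\text{if }\sigma_u=1,\\[2pt] g(v)<g(u)-\theta/2\ \text{ and }\ g_{\alpha_j}(v)\ge f(u)-\beta_j,&\text{if }\sigma_u=-1.\end{cases}$$
The unrounded value $f(u)$ appears here only as a threshold. So $W_u$ is $K(\alpha_j)$-balanced by Step 2.

We have $f(v)\le g_{\alpha_j}(v)\le f(v)+\alpha_j$ and $\alpha_j+\beta_j=\theta$. Hence every $v\in W_u$ with $\sigma_v=\sigma_u$ gives an edge $(u,v)$ that is counted in $\Lambda$. By (6),
$$\sum_vs_{v,j}=\sum_u|W_u|\le4\Lambda+2mK(\alpha_j),$$
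which proves (11).

Both set differences between $A_{v,j}$ and $A_{v,0}$ are $K(\theta/2)$-balanced, and $K(\theta/2)\lesssim\lambda^3Q(\alpha_j)$. Thus (7) and (11) give
$$\sum_v|A_{v,j}\triangle A_{v,0}|\lesssim H_j.\tag{12}$$

**Step 5: chaining across the divisions.** The numbers $H_j$ are nondecreasing in $j$. For $j<J$, both set differences between $A_{v,j}$ and $A_{v,j+1}$ are $K(\beta_j)$-balanced. By Cauchy–Schwarz, (12) and (9),
$$\sum_v|\sigma(A_{v,j})-\sigma(A_{v,j+1})|\lesssim\sqrt{mK(\beta_j)H_{j+1}}\lesssim\sqrt{mK(\beta_j)\Lambda}+m\lambda^3\Phi.$$
The geometric decay of $d(\beta_j)$ gives
$$\sum_{j<J}\sqrt{K(\beta_j)}\lesssim\sqrt{\lambda^3d(\theta/2)}+\lambda\sqrt p\lesssim\sqrt{\lambda^3\Phi}.$$
Summing over $j$, we find
$$\sum_v|\sigma(A_{v,0})-\sigma(A_{v,J})|\lesssim\sqrt{m\lambda^3\Phi\Lambda}+m\lambda^4\Phi.\tag{13}$$

It remains to treat the last sets in the chain. For the triple $(f,t_{v,J},\beta_J)$, the surplus of $A_{v,J}$ is at most $s_{v,J}+|A_{v,J}\triangle A_{v,0}|$. By (11) and (12), these surpluses sum to at most $CH_J$. By (8) and Lemma 4, the values of $K$ in Lemma 5(b) sum to at most $Cm\lambda^4Q(\beta_J)$. Lemma 5(b), (8) and Cauchy–Schwarz therefore yield
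$$\begin{aligned}\sum_v|\sigma(A_{v,J})|&\lesssim m\sqrt{nQ(\beta_J)}+\sqrt{m\lambda^4Q(\beta_J)H_J}+m\lambda^4Q(\beta_J)\\&\lesssim m\sqrt{nQ(\theta-\gamma)}+\sqrt{m\lambda^4\Phi\Lambda}+m\lambda^4\Phi.\end{aligned}\tag{14}$$
The second line uses $Q(\beta_J)\le\Phi$ and $Q(\beta_J)Q(\alpha_J)\le\Phi^2$.

**Step 6: cancellation.** Add (13) and (14), and use $C\sqrt{x\Lambda}\le\Lambda+C^2x/4$. This gives
$$\sum_{(u,v)\text{ marked}}\sigma_u=\sum_v\sigma(A_{v,0})\le\Lambda+Cm\Big(\sqrt{nQ(\theta-\gamma)}+\lambda^4\Phi\Big).$$

Now reverse all edges, replace $f$ by $-f$, and replace each $g_\rho$ by $\rho-g_\rho$. The new roundings lie between $-f$ and $-f+\rho$. When $d(\rho)<\infty$, their level sets belong to $\mathcal L_\rho$, since that family is closed under complements. The marking and $\Lambda$ are unchanged. Steps 4 and 5 therefore give the same bound for the sum of $\sigma_v$ over the marked edges.

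When the two bounds are inserted in (10), $\Lambda$ cancels. Thus, with probability at least $1-3e^{-p}$,
$$\sup_{f\in\mathcal F}\Gamma(f)\lesssim m\Big(\sqrt{nQ(\theta-\gamma)}+\lambda^4\Phi\Big).$$
Since $p\le Q(\theta-\gamma)$, Lemma 2 shows that with probability at least $1-\delta$,
$$\mathrm{gap}_\theta\lesssim\sqrt{\frac{Q(\theta-\gamma)}{n}}+\frac{\lambda^4\Phi}{n}.$$
This is (1). ∎
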